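# The Power of Adaptive Enrichment under a Population-Shift Budget: Minimax Rates and Exact Constants in a Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive enrichment gains power by moving the enrolled population away from its baseline. We determine how much power a given amount of movement can buy. The model has $d$ Gaussian covariates, Gaussian noise of known variance, and a linear treatment effect with at most $s$ nonzero coefficients and norm between $\rho$ and 1. Enrollment must stay within Kullback–Leibler (KL) divergence $B\le d-1$ of the baseline. Put $r=s\log\{1+s^{-1}\sqrt{d/(1+B)}\}$. A two-stage exponential tilt with $N$ patients detects benefit once $N\rho^2\gtrsim r$, without knowing $s$ or $\rho$. When $N\ge r^2\log^2(2d)$, no sequential design and no test improves on this order. Thus a budget $B$ divides the effective number of covariates by $1+B$. For $s=d$, designs that spend the same budget without looking at outcomes can need $d^{1/4}$ times as many patients. For $s=d\to\infty$, $N/d\to\infty$ and a fixed average KL budget per patient, we also find the exact limiting minimax power among designs with no dominant patient, and an explicit design that attains it. In this regime a budget of 0.1 nat reduces the sample size for testing no effect by about 28%, whereas outcome-blind enrollment saves nothing unless its budget is of order at least $\sqrt d$.

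## 1 Introduction

### 1.1 Motivation and contribution

An adaptive enrichment trial uses early outcomes to steer later enrollment toward patients who appear to benefit. Shao, Gong, Shen and Wei [15] proposed measuring the resulting change of population by its KL divergence from the baseline. With continuous covariates, their rule tilts the baseline exponentially in an estimated effect function. Their theory establishes asymptotic normality for two subgroups, and they compare power by simulation.

Once population shift is treated as a resource, the basic question is what it is worth. How many patients can a budget $B$ save? Is exponential tilting the right way to spend it? Would more interim analyses do much better? These questions matter most when there are many candidate biomarkers, because the interim estimate of the effect function is then mostly noise. We answer them for Gaussian covariates and linear effects.

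Our methodological contribution consists of two designs. The first has two stages and tilts the baseline along a nonlinear transform of the Stage 1 regression statistics. The second updates a quadratic tilt after each patient. With Gaussian noise of known variance, both give finite-sample tests of the hypothesis that nobody benefits. These tests remain valid when effects are nonlinear or drift over time.

Our theoretical contribution has three parts.

1. Theorem 1 gives the minimax detection rate over all sequential designs, for every sparsity $s$ and budget $B\le d-1$, when $N\ge r^2\log^2(2d)$. The rate is that of a fixed trial with $d/(1+B)$ covariates, and two stages attain it.
2. Theorem 2 gives the rate for dense effects when enrollment may not use outcomes and $N\ge d$. It shows that adaptivity can save a polynomial factor.
3. Theorem 3 gives the exact limiting minimax power for dense effects when $d\to\infty$ and $N/d\to\infty$, among designs with no dominant patient. Under an average KL budget the optimal rule is a quadratic tilt that strengthens over time. Under a cap on screening it is a hard cutoff.

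For dense effects and $N\ge d\log^2(2d)$, the rates are as follows.

| Enrollment | Necessary and sufficient order of $N\rho^2$ |
|---|---|
| Fixed at the baseline (known [10]) | $\sqrt d$ |
| Outcome-blind, budget $B$ | $\min\{\sqrt d,\ d/(1+B)\}$ |
| Two-stage or fully sequential, budget $B$ | $\sqrt{d/(1+B)}$ |

### 1.2 Literature review

For prespecified subgroups, Rosenblum and van der Laan [14] construct enrichment designs with strong error control, and Rosenblum, Fang and Liu [13] compute optimal two-stage designs by linear programming. For continuous biomarkers, valid inference after adaptive restriction is developed in [11, 16, 18]. Learning a signature on some patients and testing it on others goes back to Freidlin and Simon [6]. Statistics with sequentially learned weights appear in Luedtke and van der Laan [12]. Our tests use both ideas, and we take the KL formulation and the two-stage tilt from [15].

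With $B=0$ our problem is signal detection in random-design regression. Its rates, and the sharp constant in the dense case, are known from Ingster, Tsybakov and Verzelen [10], Arias-Castro, Candès and Plan [3], and Carpentier et al. [4]. The second-moment lower bounds in that literature condition on a design that is independent of the outcomes, so they do not cover enrichment.

In adaptive sensing the analyst chooses measurement vectors freely, subject to an energy bound. Arias-Castro [1] shows that nonadaptive measurements are then nearly optimal for detection, and [2] gives related limits for estimation. For coordinatewise sensing, see [5, 8]. A KL budget leads to a different answer. The natural variation of the covariates is free and explores every direction, while the budget can amplify only a few directions, and the outcomes indicate which ones to choose.

Gains from adaptive sampling over finitely many arms are studied by Ham and Qiu [7] and by Imbens, Qin and Wager [9]. We are not aware of an earlier minimax rate or exact power bound for enrichment with a positive divergence budget.

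## 2 Problem setup

The baseline covariate law is $Q=N(0,I_d)$. Let $\mathcal F_i$ be generated by a random seed and the data on the first $i$ patients. A *design* chooses an $\mathcal F_{i-1}$-measurable enrollment law $P_i$, draws $X_i\sim P_i$, and observes
$$
Y_i=\tau_i(X_i)+\varepsilon_i,\qquad i=1,\dots,N. \tag{1}
$$
Here $\varepsilon_i\sim N(0,1)$ is independent of $(\mathcal F_{i-1},X_i)$, and the effect function $\tau_i$ may depend on the history.

The variable $Y_i$ is a standardized treatment contrast. Suppose the raw outcome under treatment $D\in\{0,1\}$ is $m(X)+(2D-1)\tau(X)$ plus standard normal noise, with $m$ known. Subtracting $m(X)$ and multiplying by $2D-1$ gives (1), whatever the randomization probabilities. Our lower bounds therefore also cover adaptive randomization.

We consider two null hypotheses:
$$
H_0^{=}:\ \tau_i\equiv0\ \text{ for all } i,\qquad\qquad H_0^{\le}:\ \tau_i(x)\le0\ \text{ for all } i,\ x \text{ and histories}.
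$$
Rejecting $H_0^{\le}$ certifies benefit without assuming linearity or stability over time. Power is evaluated under $\mathbb P_\beta$, the law with $\tau_i(x)=\langle\beta,x\rangle$, for $\beta$ in
$$
\Theta_s(\rho)=\{\beta\in\mathbb R^d:\ \|\beta\|_0\le s,\ \rho\le\|\beta\|\le1\},\qquad 0<\rho\le1 .
$$
The baseline average effect is zero under these alternatives, so any evidence must come from heterogeneity.

Let $\bar P=N^{-1}\sum_iP_i$ be the cumulative trial population. We use three constraints, each required to hold for every history:

- **(C)** *Cumulative budget:* $\mathrm{KL}(\bar P\|Q)\le B$.
- **(S)** *Stagewise budget:* $N^{-1}\sum_i\mathrm{KL}(P_i\|Q)\le B$.
- **(R)** *Screening cap:* $dP_i/dQ\le R$ for all $i$.

Constraints (C) and (S) correspond to the penalties that [15] uses for discrete and continuous covariates, respectively. By convexity, (S) implies (C). Under (R), rejection sampling screens on average $R$ candidates per enrollee, and (S) holds with $B=\log R$.

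A design is *outcome-blind* if $P_i$ depends only on the seed and earlier covariates. Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $q_\alpha=\Phi^{-1}(1-\alpha)$. We interpret $v/\|v\|$ as a fixed unit vector when $v=0$.

## 3 Proposed enrichment design

### 3.1 Oracle enrichment design

We repeatedly use the Donsker–Varadhan inequality
$$
\int F\,dP\le \mathrm{KL}(P\|Q)+\log\int e^{F}dQ. \tag{2}
$$
Applied to multiples of $\langle\beta,x\rangle$, it shows that the average effect in a population within divergence $B$ of $Q$ is at most $\sqrt{2B}\,\|\beta\|$. The tilt $N(\sqrt{2B}\,\beta/\|\beta\|,I_d)$ attains this value.

A feasible design must replace $\beta/\|\beta\|$ by an estimated direction $u$. At the sample sizes of interest, $u$ may be nearly orthogonal to $\beta$. This is still useful, because detection requires only that $\sqrt{N(1+B)}\,\langle\beta,u\rangle$ be large.

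### 3.2 Two-stage adaptive enrichment design

**Stage 1.** *Enroll $n=\lfloor N/2\rfloor$ patients from $Q$.*

**After Stage 1.** *Let $\tilde Y\in\mathbb R^n$ be the vector of outcomes minus their mean. Compute*
$$
W=\frac{\sum_{i\le n}\tilde Y_iX_i}{\|\tilde Y\|},\qquad v_j=\psi(W_j)\ \text{ with }\ \psi(y)=ye^{y^2/8},\qquad u=\frac v{\|v\|}.
$$

**Stage 2.** *Enroll the remaining patients from $N(\sqrt{2B}\,u,I_d)$ and record their scores $z_i=\langle u,X_i\rangle$.*

**After Stage 2.** *Set $\omega_i=(z_i)_+$ in Stage 2 and $\omega_i=0$ in Stage 1. Reject when $\omega\ne0$ and*
$$
T=\frac{\sum_i\omega_iY_i}{\|\omega\|}>q_\alpha. \tag{3}
$$

Every enrollment law is within divergence $B$ of $Q$, so (S) and (C) hold. The function $\psi$ is nearly linear at zero, which pools many weak coordinates. It grows quickly in the tails, which singles out a few strong ones. This is why the design does not need to know $s$.

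## 4 Generalization to fully sequential enrollment

Set $w(z)=z$ when testing $H_0^=$ and $w(z)=z_+$ when testing $H_0^\le$. We first specify a law $\nu_t$ for the score of the patient enrolled at trial fraction $t\in[0,1]$.

*Under (S).* For $0\le y<1$ let $\Lambda(y)=\log\mathbb E e^{yw(Z)^2/2}$. This equals $-\frac12\log(1-y)$ for $w(z)=z$, and $\log\{\frac12+\frac12(1-y)^{-1/2}\}$ for $w(z)=z_+$. Define
$$
\nu_t(dz)=e^{\eta t\,w(z)^2/2-\Lambda(\eta t)}\phi(z)\,dz,\qquad\text{where}\quad\int_0^1\{\eta t\Lambda'(\eta t)-\Lambda(\eta t)\}\,dt=B. \tag{4}
$$
The integrand is $\mathrm{KL}(\nu_t\|N(0,1))$. The function $y\Lambda'(y)-\Lambda(y)$ increases continuously from zero and is asymptotic to $1/\{2(1-y)\}$ as $y\uparrow1$. Hence (4) has a unique solution $\eta\in[0,1)$.

*Under (R), with $R\ge2$.* For every $t$, let $\nu_t$ be the law of $Z$ conditioned on the event of probability $1/R$ on which $w(Z)^2$ is largest.

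In both cases define the *information factor*
$$
\mathcal I=\int_0^1t\int w(z)^2\,\nu_t(dz)\,dt. \tag{5}
$$

**Patient $i$.** *Let $t_i=(i-1)/N$, $S_{i-1}=\sum_{k<i}X_kY_k$ and $u_{i-1}=S_{i-1}/\|S_{i-1}\|$. Enroll so that $z_i=\langle u_{i-1},X_i\rangle$ has law $\nu_{t_i}$, while the component $X_i^\perp$ orthogonal to $u_{i-1}$ is independent of $z_i$ and keeps its baseline law.*

**After the last patient.** *Apply (3) with $\omega_i=\sqrt{t_i}\,w(z_i)\mathbf 1\{t_i\ge d^{-1/8}\}$.*

This design satisfies its constraint. For (S), the reason is that the integrand in (4) is nondecreasing and the $t_i$ are left endpoints. For $H_0^=$ the design favors both tails of the score. For $H_0^\le$ it favors only predicted responders.

## 5 Theoretical investigation

We first establish validity, then the optimal rates, and finally the optimal constants. All results assume model (1). The theorems are proved in the Supplementary Materials.

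**Proposition 1 (Exact inference).** *For either design and arbitrary effect functions $\tau_i$, conditionally on $\omega\neq 0$,*
$$
\|\omega\|^{-1}\sum_i\omega_i\{Y_i-\tau_i(X_i)\}\sim N(0,1).
$$
*Hence (3) has level $\alpha$ for $H_0^=$, and also for $H_0^\le$ when the weights are nonnegative.*

*Proof.* Given the past, $(\omega_i,\varepsilon_i)$ has a fixed product law. The sequences $\omega$ and $\varepsilon$ are therefore independent, and the claim follows by conditioning on $\omega$. ∎

With nonnegative weights, this gives an exact confidence interval for the design-induced effect $\sum_i\omega_i\tau_i(X_i)/\sum_i\omega_i$.

### 5.1 The minimax rate

Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$, and put
$$
d_B=\frac d{1+B},\qquad r=s\log\Big(1+\frac{\sqrt{d_B}}s\Big).
$$

**Theorem 1 (Value of a population-shift budget).** *There are constants $c_*,C_*>0$, depending only on $\alpha$ and $\gamma$, such that the following holds for all $1\le s\le d$, $0\le B\le d-1$ and $0<\rho\le1$.*

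*(a) If $N\rho^2\ge C_*r$, the two-stage design has level $\alpha$ for $H_0^\le$ and power at least $1-\gamma$ throughout $\Theta_s(\rho)$.*

*(b) Suppose $N\rho^2\le c_*r$ and $N\ge r^2\log^2(2d)$. For every design satisfying (C), every test of level $\alpha$ for $H_0^=$ has power below $1-\gamma$ somewhere in $\Theta_s(\rho)$.*

Part (a) uses the stricter budget and the larger null, while part (b) allows the looser budget and the smaller null. The rate is therefore the same under (C) and (S), and for both nulls. Part (a) also holds when a nonnegative constant is added to the effect, since this leaves $u$ unchanged and can only increase $T$.

Some condition on $N$ is needed in (b). The statistic $\sum_iY_i^2$ distinguishes $\beta$ from $H_0^=$ once $\sqrt N\rho^2$ is large, which beats the stated rate when $N\ll r^2$.

### 5.2 The gain from using outcomes

The sharp results use the following regime.

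**Assumption 1.** $d\to\infty$, $N/d\to\infty$, and $N\rho^2/\sqrt d\to h\in(0,\infty)$.

**Theorem 2 (Outcome-blind enrollment).** *Let $0\le B\le d-1$, $N\ge d$ and $r_0=\min\{\sqrt d,d_B\}$. Consider outcome-blind designs satisfying (C).*

*(a) There are $c_*,C_*>0$, depending only on $\alpha$ and $\gamma$, with the following properties. If $N\rho^2\ge C_*r_0$, some such design has a level-$\alpha$ test of $H_0^\le$ with power at least $1-\gamma$ throughout $\Theta_d(\rho)$. If $N\rho^2\le c_*r_0$, none has such a test, even for $H_0^=$.*

*(b) Under Assumption 1 with $B=o(\sqrt d)$, every sequence of such designs and level-$\alpha$ tests of $H_0^=$ satisfies*
$$
\limsup\ \inf_{\beta\in\Theta_d(\rho)}\mathbb P_\beta(\text{reject})\le\Phi(h/\sqrt2-q_\alpha).
$$

The bound in (b) is already attained with $B=0$. At $B=\sqrt d$, Theorem 1 and Theorem 2(a) give rates $d^{1/4}$ and $d^{1/2}$, respectively.

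### 5.3 Exact limiting power

Call a sequence of designs *regular* if it has no dominant patient, in the sense that
$$
\sup_{\|\beta\|\le1}\mathbb P_\beta\Big(\max_i\|X_i\|^2>\delta N\Big)\to0\qquad\text{for every }\delta>0.
$$

**Theorem 3 (Optimal design and exact power).** *Let Assumption 1 hold. Fix either constraint (S) with $B\ge0$ or constraint (R) with $R\ge2$. Fix either null hypothesis, and let $\mathcal I$ be the corresponding value of (5). Every regular sequence of designs satisfying the constraint, with any tests of level $\alpha$, satisfies*
$$
\limsup\ \inf_{\beta\in\Theta_d(\rho)}\mathbb P_\beta(\text{reject})\le\Phi\big(h\sqrt{\mathcal I}-q_\alpha\big).
$$
*The design of Section 4 is regular, and its minimum power over $\Theta_d(\rho)$ converges to this bound.*

For $H_0^\le$, the bound uses the requirement that the level hold under history-dependent drift. To first order, the optimal sample size for power $1-\gamma$ is
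$$
N=\frac{(q_\alpha+q_\gamma)\sqrt d}{\rho^2\sqrt{\mathcal I}}. \tag{6}
$$

## 6 Numerical comparison

For $H_0^=$ under (S), equations (4) and (5) reduce to
$$
B=\frac{2-\eta}{2\eta}\log\frac1{1-\eta}-1,\qquad \mathcal I=\frac1{\eta^2}\Big(\log\frac1{1-\eta}-\eta\Big).
$$
The table evaluates (5). No simulation is involved.

| Constraint | $\mathcal I$ for $H_0^=$ | $\mathcal I$ for $H_0^\le$ |
|---|---|---|
| Fixed trial | 0.50 | 0.25 |
| (S), $B=0.1$ | 0.98 | 0.66 |
| (S), $B=1$ | 2.98 | 2.60 |
| (R), $R=2$ | 0.93 | 0.50 |
| (R), $R=5$ | 1.62 | 1.09 |

By (6), budgets of 0.1 and 1 nat save about 28% and 59% of the patients for $H_0^=$. For $H_0^\le$ the savings are roughly 40% and 70%.

For comparison, consider a plain two-stage tilt with $B>0$. It enrolls a fraction $\kappa$ of the patients from $Q$, shifts the mean of the rest by $\sqrt{2B/(1-\kappa)}$ along $u=W/\|W\|$, and tests the pooled mean. Under Assumption 1 with $\|\beta\|=\rho$, representation (7) below gives $\langle\beta,W\rangle\sim\sqrt{\kappa N}\rho^2$ and $\|W\|\sim\sqrt d$ in probability. Thus $\sqrt N\langle\beta,u\rangle\to h\sqrt\kappa$, and the limiting power is
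$$
\Phi\big\{h\sqrt{2B\kappa(1-\kappa)}-q_\alpha\big\}.
$$
Its information factor is at most $B/2$, whereas (4) and (5) give $\mathcal I=\frac2\eta\{B+\int_0^1\Lambda(\eta t)dt\}>2B$. The plain tilt therefore needs more than twice the optimal sample size at every budget.

## 7 Discussion

In this model, population shift has a definite value: a KL budget $B$ divides the effective dimension by $1+B$. One interim analysis attains that order. The number of analyses, the shape of the tilt and the final weights determine the constant, and Theorem 3 optimizes all three.

The power results assume Gaussian covariates, linear effects, and known prognostic function and noise variance. The exact constants cover dense effects under (S) or (R). We have not determined them under (C) or for sparse effects. Finally, a large KL budget requires very rare patients, so the fixed-budget and screening results are the ones closest to practice.

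## Supplementary Materials: proofs

We write TV for total variation distance and use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

### S1 Moment bounds

Put $\ell=4\log(2d)$ and $g(x)=\sum_jx_j^2\mathbf 1\{x_j^2>\ell\}$.

**Lemma 1.** *If $\mathrm{KL}(P\|Q)\le K$, then:*

*(a) $\int\|\Pi x\|^2dP\le4K+2k$ for every orthogonal projection $\Pi$ of rank $k$;*

*(b) $\int g\,dP\le4(1+K)$;*

*(c) $\int\|x\|^2\mathbf 1\{\|x\|^2>4d\}\,dP\le8(1+K)$;*

*(d) $\int(\|x\|^2-d)_+\,dP\le4\sqrt d\,(1+K)$;*

*(e) $\|\int xx^\top dP-I\|_F\le4(1+K)$.*

*Proof.* Each part applies (2). We use $\mathbb Ee^{Z^2/4}=\sqrt2$ and $\log\mathbb Ee^{t(Z^2-1)}\le2t^2$ for $|t|\le1/4$.

(a) Take $F=\|\Pi x\|^2/4$, for which $\int e^FdQ=2^{k/2}$.

(b) Take $F=g/4$. Then $\log\int e^FdQ\le d\,\mathbb E[e^{Z^2/4};Z^2>\ell]\le\sqrt2\,de^{-\ell/4}<1$.

(c) Take $F=(\|x\|^2-2d)_+/4$. Then $\int e^FdQ\le1+(2/e)^{d/2}\le2$, and the integrand in (c) is at most $8F$.

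(d) Take $F=(\|x\|^2-d)_+/(4\sqrt d)$, for which $\int e^FdQ\le1+e^{1/8}<e$.

(e) Take $F=(x^\top Ax-\operatorname{tr}A)/4$ with $A$ symmetric and $\|A\|_F\le1$. Then $\log\int e^FdQ\le1/8$. Maximize over $A$. ∎

### S2 Proof of Theorem 1(a)

**Lemma 2 (Alignment).** *For $A\ge1$ and $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Let $1\le D\le d$, $\|\theta\|_0\le s\le d$ and $\|\theta\|^2\ge C_0s\log(1+\sqrt D/s)$. If $W\sim N(\theta,I_d)$ and $v_j=\psi(W_j)$, then*
$$
\mathbb P\big(\langle\theta,v\rangle\ge A\sqrt{D/d}\,\|v\|\big)\ge1-4\delta .
$$

*Proof.* Let $k_0=\max\{4A,4/\sqrt\delta\}$. Let $\mathcal L=\{j:|\theta_j|>k_0\}$ and let $\mathcal S$ be its complement. Put $H_j=\theta_j^2e^{\theta_j^2/32}$, with sums $H_{\mathcal L}$ and $H_{\mathcal S}$ and total $H$.

Jensen's inequality over $s$ indices containing the support gives $H\ge\|\theta\|^2e^{\|\theta\|^2/(32s)}$. For $C_0\ge32$ and $y=\sqrt D/s$, it follows that
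$$
H\ge C_0s(1+y)\log(1+y)\ge C_0\sqrt D .
$$

*Small coordinates.* Gaussian integration gives $\mathbb E\,\theta_jv_j=(4/3)^{3/2}\theta_j^2e^{\theta_j^2/6}\ge H_j$. Let $C_1=\sup_{|t|\le k_0}\mathbb E\psi(t+Z)^2<\infty$. By Chebyshev's and Markov's inequalities, with probability at least $1-2\delta$,
$$
\sum_{\mathcal S}\theta_jv_j\ge H_{\mathcal S}-\sqrt{C_1H_{\mathcal S}/\delta}\ge\tfrac12H_{\mathcal S}-C_1/\delta,\qquad\|v_{\mathcal S}\|^2\le C_1d/\delta .
$$

*Large coordinates.* Put $U=\sum_{\mathcal L}|\theta_jv_j|$, so that $U\ge4A\|v_{\mathcal L}\|$. If $|W_j-\theta_j|\le|\theta_j|/2$, then $|\theta_jv_j|\ge H_j/2$. For $j\in\mathcal L$ this condition fails with probability at most $4/k_0^2\le\delta/4$. Markov's inequality, applied to the sum of $H_j$ over the failures, gives $U\ge H_{\mathcal L}/4$ with probability at least $1-\delta$.

The negative parts satisfy
$$
\mathbb E(\theta_jv_j)_-\le|\theta_j|e^{-\theta_j^2/2}\int_0^\infty\psi(y)\phi(y)\,dy\le1\le\delta H_j/16\qquad(j\in\mathcal L).
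$$
So $\sum_{\mathcal L}(\theta_jv_j)_-\le H_{\mathcal L}/16$ with probability at least $1-\delta$. On these two events,
$$
\sum_{\mathcal L}\theta_jv_j\ge U/2\ge A\|v_{\mathcal L}\|+H_{\mathcal L}/16 .
$$

Adding the two parts gives $\langle\theta,v\rangle\ge A\|v_{\mathcal L}\|+C_0\sqrt D/16-C_1/\delta$. If $C_0/16\ge C_1/\delta+A\sqrt{C_1/\delta}$, this is at least $A\sqrt{D/d}\,(\|v_{\mathcal L}\|+\|v_{\mathcal S}\|)$. ∎

*Proof of Theorem 1(a).* The level follows from Proposition 1. Fix $\beta\in\Theta_s(\rho)$ and write $b=\|\beta\|$. Since $r\ge\log2$ and $\rho\le1$, we have $N\ge C_*\log2$, so $N$ is large when $C_*$ is large.

In Stage 1, $(X_i,Y_i)$ is jointly Gaussian. Conditionally on the Stage 1 outcomes,
$$
W\sim N\Big(\lambda\beta,\ I-\frac{\beta\beta^\top}{1+b^2}\Big),\qquad\lambda=\frac{\|\tilde Y\|}{1+b^2}, \tag{7}
$$
and $\lambda^2$ is distributed as $\chi^2_{n-1}/(1+b^2)$. The density in (7) is at most $\sqrt{1+b^2}\le\sqrt2$ times that of $N(\lambda\beta,I)$.

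Fix $A$ and $\delta$. For large $C_*$, we have $N/8\le\lambda^2\le N$ with probability at least $1-\delta$. Take also $C_*\ge8C_0$ and apply Lemma 2 with $D=d_B$ and $\theta=\lambda\beta$. With probability at least $1-7\delta$,
$$
\langle\beta,u\rangle\ge A/\sqrt{N(1+B)} .
$$

Each Stage 2 score exceeds $1+\sqrt{2B}$ independently with probability above $0.15$. For large $C_*$, it follows that $\|\omega\|^2\ge N(1+B)/20$ with probability at least $1-\delta$.

Given Stage 1 and the scores, $T$ is normal with mean $\langle\beta,u\rangle\|\omega\|$ and variance at most 2. On the events above, the mean is at least $A/\sqrt{20}$. Taking $\delta=\gamma/9$ and $A$ large completes the proof. ∎

### S3 Proof of Theorem 1(b)

A sequential design can concentrate its budget on coordinates that look promising, and their likelihood ratios then become strongly dependent. We therefore add one nonzero coordinate at a time. For each step we use a stopped version of the truncated second-moment method of [10].

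**Lemma 3 (One more coordinate).** *Suppose the design satisfies (C). Let $a>0$, and assume $9N\ge\ell\log(2d)$ and $Na^4\ell^2\le1/4$. Then for every $\beta_0\in\mathbb R^d$, with $e_j$ the coordinate vectors,*
$$
\mathrm{TV}\Big(\mathbb P_{\beta_0},\ \frac1{2d}\sum_{j,\pm}\mathbb P_{\beta_0\pm ae_j}\Big)\le\sqrt N\,a^2\ell+\frac{5e^{18Na^2}}{\sqrt{d_B}} .
$$

*Proof.* Work under $\mathbb P_{\beta_0}$, so that $\varepsilon_i=Y_i-\langle\beta_0,X_i\rangle$. Put $U=17Na^2$.

*Step 1: stopping each coordinate.* Define the $\mathcal F_{i-1}$-measurable map $f_i:\mathbb R^d\to\mathbb R^d$ by
$$
f_{ij}(x)=x_j\mathbf 1\Big\{\sum_{k<i}X_{kj}^2+x_j^2\le17N\Big\}.
$$
Put $b_{ij}=af_{ij}(X_i)$, so that $\sum_ib_{ij}^2\le U$. The processes
$$
L_{j,\pm}(n)=\exp\sum_{i\le n}\big(\pm b_{ij}\varepsilon_i-b_{ij}^2/2\big)
$$
are mean-one martingales with second moments at most $e^U$. Let $\bar L(n)$ be their average over $j$ and the sign, and let $\mathcal V=\operatorname{Var}\bar L(N)<\infty$.

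Outside the event $O_j=\{\sum_iX_{ij}^2>17N\}$, $L_{j,\pm}(N)$ equals the true likelihood ratio. Both have mean one, so their $L^1$ distance is at most $2\mathbb E[L_{j,\pm}(N);O_j]$. By Cauchy–Schwarz, the distance in the lemma is at most
$$
\tfrac12\sqrt{\mathcal V}+\Big\{\frac{e^U}d\sum_j\mathbb P(O_j)\Big\}^{1/2}. \tag{8}
$$

*Step 2: few coordinates are stopped.* If $O_j$ occurs, then one of the following holds:

1. $\sum_iX_{ij}^2\mathbf 1\{X_{ij}^2>\ell\}>N$;
2. $\int x_j^2\,d\bar P>4$;
3. $\sum_iX_{ij}^2\mathbf 1\{X_{ij}^2\le\ell\}>16N$ and $\int x_j^2\,d\bar P\le4$.

By Markov's inequality and Lemma 1(b), the expected number of $j$ in case 1 is at most $4(1+B)$. If $k$ coordinates are in case 2, Lemma 1(a) gives $4k\le4B+2k$, so $k\le2B$.

For case 3, put $y_i=X_{ij}^2\mathbf 1\{X_{ij}^2\le\ell\}/\ell\in[0,1]$. The process $\exp\sum_{i\le n}\{y_i-(e-1)\mathbb E(y_i\mid\mathcal F_{i-1})\}$ is a supermartingale. Since $16-4(e-1)>9$, case 3 has probability at most $e^{-9N/\ell}\le1/(2d)$. Hence
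$$
\sum_j\mathbb P(O_j)\le6(1+B). \tag{9}
$$

*Step 3: the variance of one increment.* Let $M(n)$ and $D(n)$ be the vector martingales with entries $\frac12(L_{j,+}+L_{j,-})$ and $\frac12(L_{j,+}-L_{j,-})$. Then $\|D(n)\|\le\|M(n)\|$ and $\mathbb E\|M(N)\|^2\le de^U$.

The covariance of $e^{bZ-b^2/2}$ and $e^{b'Z-b'^2/2}$ is $e^{bb'}-1$. Expanding this in a power series, the variance of the $i$th increment of $\bar L$, given $\mathcal F_{i-1}$ and $X_i$, is
$$
\sum_{k\ge1}\frac1{k!}\Big\{\frac1{2d}\sum_{j,\pm}L_{j,\pm}(i-1)(\pm b_{ij})^k\Big\}^2 .
$$
The term $k=1$ equals $a^2d^{-2}\langle D(i-1),f_i(X_i)\rangle^2$. For $k\ge2$, split the coordinates according to whether $X_{ij}^2\le\ell$. By Cauchy–Schwarz, the squared bracket is at most
$$
2\bar L(i-1)^2(a^2\ell)^k+\frac{2\|M(i-1)\|^2}{d^2}\sum_{j:\,X_{ij}^2>\ell}b_{ij}^{2k}.
$$
Now sum over $k$, using $a^2\ell\le1$ and $e^{b_{ij}^2}-1\le e^Ua^2X_{ij}^2$. Then sum over $i$, using $\mathbb E\bar L(i-1)^2\le1+\mathcal V$. This gives
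$$
\mathcal V\le2Na^4\ell^2(1+\mathcal V)+\frac{a^2}{d^2}\sum_i\mathbb E\int\Big\{\langle D(i-1),f_i(x)\rangle^2+2e^U\|M(i-1)\|^2g(x)\Big\}P_i(dx). \tag{10}
$$

*Step 4: passing to the cumulative population.* The integrand in (10) is convex in $(D,M)$, and $P_i$ and $f_i$ are $\mathcal F_{i-1}$-measurable. By conditional Jensen, replacing $D(i-1)$ and $M(i-1)$ by $D(N)$ and $M(N)$ can only increase the right side.

Now fix the whole history, and let $F(x)=\max_i|\langle D(N),f_i(x)\rangle|/\|D(N)\|$. If $D(N)=0$, the corresponding term vanishes. Draw a fresh $x\sim Q$ and condition on $(|x_j|)_j$. The sets of coordinates retained by $f_i$ are then fixed and decrease with $i$. In a suitable ordering, the inner products are therefore partial sums of the independent symmetric variables $D_j(N)x_j$.

Lévy's maximal inequality gives $Q(F>y)\le2\mathbb P(|Z|>y)$, so $\int e^{F^2/4}dQ\le2\sqrt2-1<2$. By (2) and (C),
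$$
\sum_i\int\langle D(N),f_i(x)\rangle^2P_i(dx)\le N\|D(N)\|^2\int F^2d\bar P\le4N(1+B)\|D(N)\|^2 .
$$
Also $\sum_i\int g\,dP_i\le4N(1+B)$ by Lemma 1(b). Substituting in (10) and using $2Na^4\ell^2\le1/2$, we obtain
$$
\mathcal V\le4Na^4\ell^2+24Na^2e^{2U}/d_B .
$$
Combining this with (8), (9) and $\sqrt{Na^2}\le e^{Na^2}$ proves the lemma. ∎

*Proof of Theorem 1(b).* Let $\epsilon\in(0,1/2]$ and $c_*=\epsilon^2/72$. Note that $\log2\le r\le\sqrt{d_B}$.

Suppose first that $\epsilon\sqrt{d_B}<1$. By the chain rule and Lemma 1(a),
$$
\frac1d\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_{\rho e_j})\le\frac{N\rho^2}{2d}(4B+2d)\le3N\rho^2\le\epsilon .
$$
So the power at some $\rho e_j$ is at most $\alpha+\sqrt\epsilon$.

Otherwise, put $k=\min\{s,\lfloor\epsilon\sqrt{d_B}\rfloor\}\ge1$, $a=\rho/\sqrt k$ and $y=\sqrt{d_B}/k\ge1/\epsilon$. If $k=s$, then $r/k=\log(1+y)$. If not, then $r/k\le2/\epsilon$. Since $\log(1+y)\ge1$, in both cases
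$$
18Na^2\le18c_*r/k\le\tfrac12\log(1+y).
$$
The condition $N\ge r^2\log^2(2d)$ gives $\sqrt N\rho^2\ell\le4c_*$ and $9N\ge\ell\log(2d)$. So Lemma 3 applies.

Let $\beta$ be a sum of $k$ independent vectors, each uniform on $\{\pm ae_j:j\le d\}$. Add them one at a time, applying Lemma 3 conditionally on the earlier ones. By convexity and the triangle inequality, the resulting mixture is within total variation distance
$$
\sqrt N\rho^2\ell+5\sqrt{1+y}\,/y\le4c_*+5\sqrt{2\epsilon}
$$
of $\mathbb P_0$. With probability at least $1-k^2/d\ge1-\epsilon^2$, the $k$ indices are distinct, and then $\beta\in\Theta_s(\rho)$. The minimum power is thus at most $\alpha+4c_*+5\sqrt{2\epsilon}+\epsilon^2$.

For small $\epsilon$, the bounds in both cases are below $1-\gamma$. ∎

### S4 Proof of Theorem 2

*Sufficiency.* With zero budget, the two-stage design enrolls from $Q$ throughout and is outcome-blind. By Theorem 1(a), it attains the rate $\sqrt d$. This covers the cases $\sqrt d\le d_B$ and $B<1$.

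For $B\ge1$, draw $u$ uniformly from the unit sphere. Enroll half of the patients from each of $N(\pm\sqrt{2B}\,u,I)$, and apply a one-sided $z$-test of level $\alpha/2$ to each half. With probability at least $1-\gamma/2$, we have $|\langle\beta,u\rangle|\ge c\rho/\sqrt d$ for a constant $c=c(\gamma)>0$. One of the two statistics is then normal with variance at most 2 and mean at least a constant times $\sqrt{NB\rho^2/d}$. This gives the rate $d/B\le2d_B$.

*Necessity.* Take the prior $\beta\sim N(0,\sigma^2I)$. Put $\tilde X_i=X_i\mathbf 1\{\|X_i\|^2\le4d\}$ and $G=\sum_i\tilde X_i\tilde X_i^\top$. The covariates are independent of $\beta$ and the noise. By Lemma 1(c), replacing the means $\langle\beta,X_i\rangle$ by $\langle\beta,\tilde X_i\rangle$ costs at most $4N\sigma^2(1+B)$ in KL divergence.

The martingale part of $G$ has expected squared Frobenius norm at most $16d^2N$. Together with Lemma 1(c) and (e), this gives
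$$
\mathbb E\|G-NI\|_F\le4d\sqrt N+12N(1+B).
$$

Given the covariates, rotate the outcome vector to diagonalize its covariance. Under the null, its coordinates are independent standard normals. Under the modified mixture, the first $d$ variances become $1+\sigma^2\lambda_j$, where the $\lambda_j$ are the eigenvalues of $G$.

For $p,p'\ge1$ we have $\mathrm{KL}\{N(0,p)\|N(0,p')\}\le(p-p')^2/2$. Replacing every $\lambda_j$ by $N$ therefore costs at most $\frac12\sigma^2\mathbb E\|G-NI\|_F$ in total variation. After this replacement, the rotated outcomes are independent of the seed and covariates. By the Neyman–Pearson lemma, the best test then has power $\pi_d(N\sigma^2)$, where
$$
\pi_d(y)=\mathbb P\{(1+y)\chi_d^2>\chi^2_{d,1-\alpha}\}\le\alpha+y\sqrt d/2 .
$$
Hence the prior average of the power is at most
$$
\pi_d(N\sigma^2)+\sqrt{2N\sigma^2(1+B)}+2\sigma^2d\sqrt N+6N\sigma^2(1+B). \tag{11}
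$$

For (a), take $\sigma^2=K\rho^2/d$ with $K\ge1$. The prior mass outside $\Theta_d(\rho)$ is at most $\mathbb P(\chi_d^2<d/K)+K\rho^2\le\sqrt{e/K}+Kc_*$. Since $N\ge d$, expression (11) is at most $\alpha+\sqrt{2Kc_*}+9Kc_*$. Choose $K$ large and then $c_*$ small.

For (b), take $\sigma^2=(1+\epsilon)\rho^2/d$. The prior mass of $\Theta_d(\rho)$ tends to one, and the last three terms of (11) vanish. By the central limit theorem, the first term tends to $\Phi\{(1+\epsilon)h/\sqrt2-q_\alpha\}$. Let $\epsilon\downarrow0$. ∎

### S5 Proof of Theorem 3

Under (R), put $B=\log R$, so that (S) holds in both cases. Constants $C$ may depend on $B$.

**Lemma 4.** *Suppose (S) holds. Let $\xi_i$ be $\mathcal F_i$-measurable and standard normal given $(\mathcal F_{i-1},X_i)$. Let $A_i$ be $\mathcal F_{i-1}$-measurable matrices of operator norm at most one, and let $c_i\in[0,1]$ be determined by $(\mathcal F_{i-1},X_i)$. Then $V_n=\sum_{i\le n}c_i\xi_iA_iX_i$ satisfies*
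$$
\mathbb E\max_{n\le N}\big(\|V_n\|^2-nd\big)_+\le C\big(d\sqrt N+N\sqrt d\big).
$$

*Proof.* Expanding the square gives
$$
\|V_n\|^2-nd\le d\sum_{i\le n}(\xi_i^2-1)+\sum_{i\le N}(\|X_i\|^2-d)_+\xi_i^2+2\sum_{i\le n}c_i\xi_i\langle A_i^\top V_{i-1},X_i\rangle .
$$
By Doob's inequality, the first term contributes $O(d\sqrt N)$. By Lemma 1(d), the second contributes $O(N\sqrt d)$.

Lemma 1(a) gives $\mathbb E\|V_N\|^2\le CNd$. It also shows that the last sum is a martingale with second moment at most
$$
\mathbb E\sum_i\|V_{i-1}\|^2\{4\,\mathrm{KL}(P_i\|Q)+2\}\le(4B+2)N\,\mathbb E\max_n\|V_n\|^2\le CN^2d .
$$
Doob's inequality completes the proof. ∎

*Proof of the upper bound on power.* Take the prior $\beta\sim N(0,\sigma^2I)$ with $\sigma^2=(1+\epsilon)\rho^2/d$. Its mass on $\Theta_d(\rho)$ tends to one. Let $\mathbb P_\pi$ be the mixture law. The posterior after $i$ patients is $N(\hat\beta_i,\Gamma_i)$, where
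$$
\Gamma_i=\Big(\sigma^{-2}I+\sum_{k\le i}X_kX_k^\top\Big)^{-1},\qquad\hat\beta_i=\Gamma_i\sum_{k\le i}X_kY_k .
$$
Given the past and $X_i$, the outcome $Y_i$ is $N(m_i,1+v_i)$ with $m_i=\langle\hat\beta_{i-1},X_i\rangle$ and $v_i=X_i^\top\Gamma_{i-1}X_i\le\sigma^2\|X_i\|^2$.

*Step 1: the excess variance is negligible.* Let $\mathbb P'$ be the law obtained by drawing $Y_i$ from $N(m_i,1)$ instead. We have $v-\log(1+v)\le\min(v^2/2,v)$. Splitting at $\|X_i\|^2=4d$ and using Lemma 1(c),
$$
\mathrm{KL}(\mathbb P_\pi\|\mathbb P')=\tfrac12\sum_i\mathbb E_\pi\{v_i-\log(1+v_i)\}\le4N\sigma^4d^2+4N\sigma^2(1+B)\to0 .
$$

*Step 2: the accumulated information.* Put $J=\sum_iw(m_i)^2$. We claim that under $\mathbb P_\pi$,
$$
J\le(1+\epsilon)^2h^2\mathcal I+o_P(1). \tag{12}
$$
The increments of $\hat\beta_i/\sigma^2$ have the form in Lemma 4, with $A_i=\Gamma_{i-1}/\sigma^2$, $c_i=(1+v_i)^{-1/2}$ and $\xi_i=c_i(Y_i-m_i)$. Hence $\|\hat\beta_{i-1}\|^2\le\sigma^4dN\{t_i+o_P(1)\}$ uniformly in $i$.

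Let $\zeta_i=\langle\hat\beta_{i-1}/\|\hat\beta_{i-1}\|,X_i\rangle$, so that $w(m_i)^2=\|\hat\beta_{i-1}\|^2w(\zeta_i)^2$. Lemma 1(a) gives $\mathbb EN^{-1}\sum_i\zeta_i^2\le4B+2$. Since $\sigma^4dN^2\to(1+\epsilon)^2h^2$, it suffices to show
$$
N^{-1}\sum_it_iw(\zeta_i)^2\le\mathcal I+o_P(1). \tag{13}
$$

Under (S) with $B>0$, inequality (2) and the monotonicity of $\Lambda$ give
$$
\frac1N\sum_it_i\,\mathbb E\{w(\zeta_i)^2\mid\mathcal F_{i-1}\}\le\frac2\eta\Big\{B+\int_0^1\Lambda(\eta t)\,dt\Big\}=\int_0^12t\Lambda'(\eta t)\,dt=\mathcal I .
$$
For $B=0$ the same bound holds because $P_i=Q$. Under (R) it holds because $\nu_t$ maximizes the mean of $w^2$ among laws with density at most $R\phi$.

Now multiply each summand in (13) by $\mathbf 1\{\zeta_i^2\le\delta N\}$. By regularity, this changes nothing with probability tending to one. The compensator of the truncated average is at most $\mathcal I$, and its martingale part has variance at most $\delta(4B+2)$. Letting $\delta\downarrow0$ proves (13), and hence (12).

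*Step 3: comparison with a null law.* Let $\mathbb P''$ be the law with
$$
\tau_i(x)=\langle\hat\beta_{i-1},x\rangle-w(\langle\hat\beta_{i-1},x\rangle).
$$
This function is zero when $w(z)=z$ and nonpositive when $w(z)=z_+$. So $\mathbb P''$ belongs to the null hypothesis being tested.

Fix $J^*>(1+\epsilon)^2h^2\mathcal I$, and put $\Delta_i=w(m_i)\mathbf 1\{\sum_{k\le i}w(m_k)^2\le J^*\}$. Let $\tilde{\mathbb P}$ be obtained from $\mathbb P''$ by adding $\Delta_i$ to the conditional mean of $Y_i$. The laws $\tilde{\mathbb P}$ and $\mathbb P'$ agree on $\{J\le J^*\}$. Steps 1 and 2 therefore give $\mathrm{TV}(\tilde{\mathbb P},\mathbb P_\pi)\to0$.

We next complete the information to exactly $J^*$, a device also used for adaptive composition of Gaussian mechanisms [17]. Append one unit-variance normal observation, with mean $0$ under $\mathbb P''$ and mean $\Delta_{N+1}=(J^*-\sum_{i\le N}\Delta_i^2)^{1/2}$ under $\tilde{\mathbb P}$. The log likelihood ratio is then $\sum_{i\le N+1}\Delta_i\varepsilon_i-J^*/2$, where the $\varepsilon_i$ are the errors under $\mathbb P''$.

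The squared coefficients sum to $J^*$, so the exponential martingale shows that $\sum_i\Delta_i\varepsilon_i\sim N(0,J^*)$ under $\mathbb P''$. By the Neyman–Pearson lemma, the power under $\tilde{\mathbb P}$ is at most $\Phi(\sqrt{J^*}-q_\alpha)$. Letting $\epsilon\downarrow0$ and $J^*\downarrow h^2\mathcal I$ proves the bound. ∎

*Proof of attainment.* The laws $\nu_t$ have second moments at least one, and moments of each order that are bounded uniformly in $t$. Regularity follows from a union bound, since $\|X_i\|^2$ is the sum of $z_i^2$ and a $\chi^2_{d-1}$ variable and $d=o(N)$.

Take any sequence $\beta\in\Theta_d(\rho)$, and put $b=\|\beta\|$ and $h_N=Nb^2/\sqrt d$. Passing to a subsequence, assume $h_N\to h'\in[h,\infty]$. The matrices $\Sigma_i=\mathbb E(X_iX_i^\top\mid\mathcal F_{i-1})$ satisfy $I\preceq\Sigma_i\preceq CI$. Write
$$
S_n=\sum_{i\le n}\Sigma_i\beta+V_n+V_n',\qquad V_n=\sum_{i\le n}\varepsilon_iX_i,\qquad V_n'=\sum_{i\le n}(X_iX_i^\top-\Sigma_i)\beta .
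$$
These martingales satisfy $\mathbb E\|V_N'\|^2\le CNdb^2$ and $\mathbb E\langle\beta,V_N+V_N'\rangle^2\le CNb^2$. By Doob's inequality and Lemma 4, uniformly in $i$,
$$
\langle\beta,S_{i-1}\rangle\ge Nb^2\{t_i-O_P(d^{-1/4})\},\qquad\|S_{i-1}\|\le\sqrt{Nd}\,\{\sqrt{t_i}+o_P(1)+O_P(b)\}+CNb. \tag{14}
$$

The scores $z_i$ are independent, so $\|\omega\|^2/N\to\mathcal I$ in probability. Decompose
$$
T=\frac{\sum_i\omega_i\varepsilon_i}{\|\omega\|}+\frac{\sum_i\omega_iz_i\langle\beta,u_{i-1}\rangle}{\|\omega\|}+\frac{\sum_i\omega_i\langle\beta,X_i^\perp\rangle}{\|\omega\|}. \tag{15}
$$
The first term is standard normal. The numerator of the third is a martingale with variance at most $CNb^2$, so that term is $O_P(b)$. In the second term, $\omega_iz_i=\sqrt{t_i}\,w(z_i)^2\mathbf 1\{t_i\ge d^{-1/8}\}\ge0$.

If $h'<\infty$, then $b\to0$ and $Nb=o(\sqrt{Nd})$. By (14),
$$
\sqrt N\langle\beta,u_{i-1}\rangle\ge h'\sqrt{t_i}-o_P(1)\qquad\text{uniformly over } t_i\ge d^{-1/8}.
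$$
The second term of (15) is therefore at least $h'\sqrt{\mathcal I}-o_P(1)$, and the limit inferior of the power is at least $\Phi(h\sqrt{\mathcal I}-q_\alpha)$.

If $h'=\infty$, then (14) gives $\sqrt N\langle\beta,u_{i-1}\rangle\ge t_i\min\{h_N,\sqrt N\,b\}/O_P(1)$ on the same range, with probability tending to one. Both $h_N$ and $\sqrt N\,b$ diverge. So the second term of (15) diverges while the others stay bounded in probability, and the power tends to one.

Together with the upper bound, this proves the theorem. ∎
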